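# Asymptotically smallest subtour elimination systems for the travelling salesman problem

Claude

*Autonomous unpublished manuscript*

How many linear inequalities must be added to the assignment constraints and the nonnegativity of the arc variables in order to formulate the travelling salesman problem on $n$ cities, if additional continuous variables are permitted? The classical compact formulations add $\Omega(n^2)$. We show that the minimum is $\Theta(n\log n)$. The same order is obtained for the symmetric problem, starting from the degree constraints and the bounds on the edge variables. The lower bound permits arbitrary real coefficients and any number of equations. We also show that a formulation which splits the arc variables into polynomially many nonnegative continuous parts needs $\Omega(n)$ equations. Within this class the $n$-constraint formulation of Fox, Gavish and Graves is thus optimal up to a constant factor. The constructions use sorting networks and parity-check codes, and the lower bounds use a recent theorem of Zhang on pairs of permutations.

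*Key words:* Travelling salesman problem, compact formulations, subtour elimination, symmetrization, sorting networks.

## Introduction

Most formulations of the travelling salesman problem (TSP) have two parts. The first part says that every city of $V=\{1,\dots,n\}$ is entered once and left once. It defines the *assignment polytope*

$$AP^n=\{x\in\mathbb R^{n(n-1)}\mid x\ge 0,\ x(\delta^+(i))=x(\delta^-(i))=1\ \ \forall i\in V\}$$

or, in the symmetric case, the *degree polytope*

$$DP^n=\{y\in\mathbb R^{n(n-1)/2}\mid 0\le y\le 1,\ y(\delta(i))=2\ \ \forall i\in V\}.$$

Here $\delta^+(i)$, $\delta^-(i)$ and $\delta(i)$ are the outgoing arcs, the incoming arcs and the edges at $i$, and $x(F)=\sum_{e\in F}x_e$. The second part removes the integer points that consist of several cycles. We call a linear system

$$Fx+Gu\le h,\qquad F'x+G'u=h' \tag{1}$$

with real data and any number of additional real variables $u$ a *subtour elimination system*, or *SE-system*, if an integer point $x$ of $AP^n$ extends to a solution of (1) exactly when it is a tour. Its *size* is the number of its inequalities, including any bounds on $u$. *Symmetric* SE-systems are defined in the same way with $DP^n$. We denote by $s(n)$ and $s_{\rm sym}(n)$ the respective minimum sizes.

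The system of Dantzig, Fulkerson and Johnson (1954) has exponential size. Kaibel and Weltge (2015) prove that this cannot be avoided without additional variables. With $n-1$ such variables, Miller, Tucker and Zemlin (1960) (MTZ) obtain size about $n^2$, and the flow formulation of Gavish and Graves (1978) has the same order. Fox, Gavish and Graves (1980) (FGG) use only $n$ equations, but need about $n^3$ nonnegative variables. We know of no published SE-system of size $o(n^2)$. In the other direction, the projection of a system of size $m$ can be described with at most $2^m$ inequalities, so the theorem of Kaibel and Weltge gives $s(n)=\Omega(n)$. We know of no better earlier bound.

Our questions come from the comparison of compact formulations by Padberg and Sung (1991). They prove that the image of the FGG-polytope in the space of the arc variables is itself a formulation. They also note that, if its variables are kept integer, the FGG-system can be aggregated into a single equation. Finally, they *symmetrize* formulations by the map $y_{ij}=x_{ij}+x_{ji}$. Each compact formulation that they symmetrize acquires exponentially many constraints, and the MTZ-formulation even ceases to be a formulation. This suggests three questions. How small can an SE-system be? Must it be larger for the symmetric problem? And how far can the $n$ equations of FGG be reduced if the image is to remain a formulation?

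We answer all three up to constant factors. We prove

$$s(n)=\Theta(n\log n)\qquad\text{and}\qquad s_{\rm sym}(n)=\Theta(n\log n),$$

and we prove that a system of the FGG type with polynomially many variables needs $\Omega(n)$ equations.

The closest earlier construction is that of Goemans (2015), who describes the permutahedron by $O(n\log n)$ inequalities using a sorting network. We use his relaxation of a comparator and make the network carry a second number along with each number that it sorts. His lower bound counts faces, which does not help here because all tours are already vertices of $AP^n$. Our lower bounds rest instead on a theorem of Zhang (2026) in communication complexity, which sharpens one of Raz and Spieker (1995). The difficulty is to apply it to inequalities with arbitrary real coefficients while losing only a constant number of bits per inequality.

The quantity $s(n)$ is a version, relative to $AP^n$, of the *separation complexity* of a zero-one set; see Hrubeš and Talebanfard (2021). It differs from the number of integer variables in a formulation, which is studied by Cevallos, Weltge and Zenklusen (2018).

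Section 1 shows that the tours cannot be covered by few polyhedra with few inequalities without admitting subtours. Section 2 derives such coverings from formulations. Section 3 treats the asymmetric problem, including the FGG-formulation, and Section 4 the symmetric one. Section 5 contains concluding remarks. Throughout, $n\ge3$ and logarithms are to the base 2.

## 1. Some properties of polyhedra without subtours

We begin with a lemma on coordinatewise comparison. Its proof is the halving argument of multidimensional divide-and-conquer; see Bentley (1980) and, for related extremal results, Basit et al. (2021).

**Lemma 1.** *Let $X,Y$ be finite sets, $f:X\to\mathbb R^m$, $g:Y\to\mathbb R^m$ and*

$$D=\{(a,b)\in X\times Y\mid f(a)\le g(b)\}.$$

*If every product set contained in $D$ has at most $R$ elements, then*

$$|D|\le 4^mR^{1/4}(|X||Y|)^{3/4}.$$

**Proof.** We use induction on $m+|X|$. The case $X=\emptyset$ is trivial. If $m=0$, then $D=X\times Y$ and $|X||Y|\le R$, which gives the assertion.

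Otherwise let $t$ be a median of the last coordinate $f_m$ on $X$. Let $X^-$ and $X^+$ be the subsets of $X$ on which $f_m<t$ and $f_m>t$, respectively. Each has at most $|X|/2$ elements. Define $Y^-$ and $Y^+$ likewise, with $g_m$ and the same $t$. Every pair in $D$ lies in one of the sets

$$X^-\times Y^-,\qquad X^+\times Y^+,\qquad (X-X^+)\times(Y-Y^-).$$

On the third set the last of the $m$ inequalities always holds and can be dropped. The induction hypothesis therefore gives

$$|D|\le R^{1/4}\Big[4^m(|X|/2)^{3/4}\big(|Y^-|^{3/4}+|Y^+|^{3/4}\big)+4^{m-1}(|X||Y|)^{3/4}\Big].$$

By concavity, $|Y^-|^{3/4}+|Y^+|^{3/4}\le2(|Y|/2)^{3/4}$. Since $2^{-1/2}+\frac14<1$, the lemma follows. $\square$

The next result is established by Zhang (2026) in the proof of Theorem 4.1 of that paper.

**Theorem 1** (Zhang). *Let $R_q$ be the maximum of $|\mathcal A||\mathcal B|$ over all sets $\mathcal A,\mathcal B$ of permutations of $\{1,\dots,q\}$ such that $\tau^{-1}\sigma$ is a single cycle of length $q$ for all $\sigma\in\mathcal A$ and $\tau\in\mathcal B$. Then*

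$$\log R_q\le\tfrac85\,q\log q+O(q\log\log q).\qquad\square$$

**Proposition 1.** *Let $P_1,\dots,P_K$ be polyhedra, each described by at most $m$ inequalities and any number of equations. Suppose that an integer point of $AP^n$ lies in their union if and only if it is a tour. Then*

$$\log K+2m\ge\tfrac1{30}\,n\log n-O(n\log\log n). \tag{2}$$

*The same holds with $DP^n$ in place of $AP^n$.*

**Proof.** Let $q=\lfloor n/3\rfloor$. For permutations $\sigma,\tau$ of $\{1,\dots,q\}$ take the arcs

$$(i,\,q+\sigma(i)),\qquad(q+\tau(i),\,2q+i),\qquad(2q+i,\,i)\qquad\text{for }i=1,\dots,q,$$

and insert the remaining $n-3q$ cities, in a fixed order, into the arc $(2q+1,1)$. The incidence vector $x(\sigma,\tau)$ of these arcs is an integer point of $AP^n$ and has the form $x^1(\sigma)+x^2(\tau)$. It is a tour if and only if $\tau^{-1}\sigma$ is a single cycle of length $q$, which holds for $q!\,(q-1)!$ pairs.

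Fix one of the polyhedra $P_k$, and let $Hx=d$ be its equations. Choose a row vector $\lambda$ such that $\lambda(Hx-d)\ne0$ at each of the finitely many points $x=x(\sigma,\tau)$ with $Hx\ne d$. For the points $x(\sigma,\tau)$ the equations can then be replaced by $\lambda Hx=\lambda d$, that is, by two inequalities. Hence there is a system $\bar Fx\le\bar h$ with at most $m+2$ rows such that

$$x(\sigma,\tau)\in P_k\iff \bar Fx^1(\sigma)\le\bar h-\bar Fx^2(\tau).$$

All pairs satisfying this condition give tours, so Lemma 1 applies with $R=R_q$. Summing over $k$, we obtain

$$q!\,(q-1)!\le K\,4^{m+2}R_q^{1/4}(q!)^{3/2}.$$

Since $\log q!=q\log q-O(q)$, Theorem 1 yields

$$\log K+2m\ge\left(\tfrac12-\tfrac25\right)q\log q-O(q\log\log q),$$

which is (2).

Every cycle of $x(\sigma,\tau)$ has at least three arcs. Forgetting the directions thus gives an integer point of $DP^n$, again of the form $y^1(\sigma)+y^2(\tau)$, and the same argument applies. $\square$

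## 2. Piecewise descriptions of images of polyhedra

The image of a polyhedron may have exponentially many facets. It is nevertheless a union of polyhedra that have few facets each, as is familiar from parametric linear programming. We need two quantitative versions of this fact.

**Lemma 2.** *If (1) has $m$ inequalities, then the projection of its solution set onto the $x$-space is a union of at most $2^m$ polyhedra, each described by equations and at most $m$ inequalities.*

**Proof.** For $I\subseteq\{1,\dots,m\}$ consider the equations

$$G_Iu=h_I-F_Ix,\qquad G'u=h'-F'x. \tag{3}$$

Using a generalized inverse of their coefficient matrix, choose an affine map $u^I(x)$ that solves (3) whenever (3) is solvable. Let $P_I$ be the set of all $x$ such that $(x,u^I(x))$ satisfies (1). This polyhedron has the required form and is contained in the projection.

Conversely, let $x$ belong to the projection. The vectors $u$ for which $(x,u)$ satisfies (1) form a nonempty polyhedron. A minimal nonempty face of it is the entire solution set of (3) for some $I$; see Schrijver (1986, Theorem 8.4). This face contains $u^I(x)$, and thus $x\in P_I$. $\square$

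The second version concerns systems with few equations and many nonnegative variables. Partition $\{1,\dots,N\}$ into nonempty sets $T_e$, one for each arc $e$, and a possibly empty set $T_0$. A *split system* with $r$ equations consists of a polyhedron $Z$ and a linear map $L$ of the form

$$Z=\{z\in\mathbb R^N\mid Az=b,\ z\ge0\},\qquad (Lz)_e=\sum_{j\in T_e}z_j, \tag{4}$$

where $A$ is a real $r\times N$ matrix. Each arc variable is thus split into nonnegative parts. The variables in $T_0$ belong to no arc and may serve, for example, as slack variables.

**Lemma 3.** *For every split system (4) there are at most $(3N^2)^r$ polyhedra, each described by equations and at most $2r$ inequalities, such that a vector $x\ge0$ lies in $L(Z)$ if and only if it lies in one of them.*

**Proof.** Let $H=\binom AL$. Up to scaling, the kernel of $H$ contains finitely many nonzero vectors of minimal support. Choose $c\in\mathbb R^N$ with positive entries that is orthogonal to none of them. For a row vector $\theta\in\mathbb R^r$ put

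$$c_j(\theta)=c_j-\theta A_j,\qquad\pi_e(\theta)=\min_{j\in T_e}c_j(\theta),$$

where $A_j$ is column $j$ of $A$, and define

$$J(\theta)=\{j\in T_0\mid c_j(\theta)=0\}\ \cup\ \bigcup_e\{j\in T_e\mid c_j(\theta)=\pi_e(\theta)\}.$$

This set is determined by the signs of the at most $N^2$ affine functions $c_j(\theta)$ and $c_j(\theta)-c_k(\theta)$ with $j<k$. By the usual count of the faces of a hyperplane arrangement, $p$ affine functions on $\mathbb R^r$ have at most $\sum_{i\le r}2^i\binom pi\le(2p+1)^r$ sign patterns. So there are at most $(3N^2)^r$ different sets $J(\theta)$.

For each such set $J$ let

$$X_J=\{Lz\mid z\in Z,\ z_j=0\ \ \forall j\notin J\}.$$

We claim that the union of the sets $X_J$ is $L(Z)$. Indeed, for $x\in L(Z)$ the linear program $\min\{cz\mid Az=b,\ Lz=x,\ z\ge0\}$ has an optimal solution $z$ and an optimal dual solution $(\theta,\pi)$. By dual feasibility and complementary slackness, the support of $z$ is contained in $J(\theta)$.

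It remains to describe $X_J$ for $J=J(\theta)$. We have $c_j=(\theta,\pi(\theta))H_j$ for all $j\in J$. Hence $c$ is orthogonal to every vector in the kernel of $H$ whose support lies in $J$. By the choice of $c$, the columns $H_j$ with $j\in J$ are linearly independent. Consequently there is an affine map $z^J(x)$, vanishing outside $J$, such that

$$X_J=\{x\mid Az^J(x)=b,\ Lz^J(x)=x,\ z^J_j(x)\ge0\ \ \forall j\in J\}.$$

Independence also gives $|J|\le r+n(n-1)$, that is,

$$|J\cap T_0|+\sum_e\big(|J\cap T_e|-1\big)\le r. \tag{5}$$

Every term of the sum is nonnegative. If $J\cap T_e=\{j\}$, then the equations imply $z^J_j(x)=x_e$, and the inequality with index $j$ can be dropped for $x\ge0$. By (5), at most $2r$ inequalities remain. $\square$

The count (5) is the one that underlies the generalized upper bounding technique of Dantzig and Van Slyke (1967).

## 3. Formulations of the asymmetric travelling salesman problem

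The MTZ-constraints say that a potential $u_j$ increases along every arc of the solution that does not enter city 1. They spend one inequality on each possible arc. We shall instead deliver to every city the potential of its predecessor, after which one equation per city suffices.

### 3.1. The linear system of a sorting network

A *sorting network* on $k$ wires is a fixed sequence of comparators that sorts every input. Each comparator takes the numbers on two specified wires and returns them in increasing order. Ajtai, Komlós and Szemerédi (1983) construct sorting networks with $O(k\log k)$ comparators.

Fix such a network and a number $M>0$. Every wire segment receives two real variables, a *key* $\kappa$ and a *load* $\lambda$. Consider a comparator with inputs $(\kappa_1,\lambda_1)$, $(\kappa_2,\lambda_2)$ and outputs $(\kappa_3,\lambda_3)$, $(\kappa_4,\lambda_4)$, where segment 3 is meant to receive the smaller key. For it we write

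$$\kappa_3+\kappa_4=\kappa_1+\kappa_2,\qquad\lambda_3+\lambda_4=\lambda_1+\lambda_2, \tag{6}$$

$$|\lambda_3-\lambda_h|\le M(\kappa_h-\kappa_3)\qquad\text{for }h=1,2. \tag{7}$$

These are two equations and four linear inequalities. They imply $\kappa_3\le\kappa_1$ and $\kappa_3\le\kappa_2$, which together with the first equation are the constraints of Goemans (2015). We call the constraints (6) and (7) for all comparators the *network system*.

**Proposition 2.** *Fix the input keys of the network to be distinct integers, and the output keys to be the same integers in increasing order.*

(i) *In every solution of the network system, each output has the same load as the input with the same key.*

(ii) *For any input loads that differ pairwise by at most $M$, the network system has a solution.*

**Proof.** By (6) and (7), every comparator satisfies

$$\kappa_3^2+\kappa_4^2-\kappa_1^2-\kappa_2^2=2(\kappa_1-\kappa_3)(\kappa_2-\kappa_3)\ge0.$$

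The sum of the left-hand sides over all comparators telescopes. It equals zero, since the input and output keys are the same numbers. Thus $\kappa_3=\kappa_1$ or $\kappa_3=\kappa_2$ at every comparator. In the first case (6) and (7) force both pairs $(\kappa,\lambda)$ to pass unchanged, and in the second case they force the pairs to be interchanged. This proves (i).

For (ii), sort the keys and let every load accompany its key. At each comparator one of the two conditions (7) reads $0\le0$. The other has a left-hand side of at most $M$ and a right-hand side of at least $M$. $\square$

### 3.2. A system of size $O(n\log n)$

Take the network system on $n$ wires with $M=n$ and with the following terminal values:

- input $i$ has key $\sum_{j\ne i}j\,x_{ij}$ and load $u_i$;
- output $j$ has key $j$ and load $w_j$.

Add the equations

$$u_j=w_j+1\qquad\text{for }j=2,\dots,n. \tag{8}$$

**Theorem 2.** *This system is an SE-system. It has $O(n\log n)$ inequalities, equations and additional variables, and its coefficients are integers of absolute value at most $n$.*

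**Proof.** Let $x$ be an integer point of $AP^n$. The key of input $i$ is the successor of $i$, so the input keys are a permutation of $1,\dots,n$. By Proposition 2(i), every solution has $w_j=u_i$ whenever $x_{ij}=1$.

If $x$ is not a tour, then it has a cycle whose node set $S$ avoids city 1. Summing (8) over $S$ gives $0=|S|$, a contradiction. If $x$ is a tour, let $u_i\in\{0,\dots,n-1\}$ be the number of arcs on it from city 1 to city $i$. Proposition 2(ii) provides a solution of the network system, and this solution satisfies (8). The counts follow from the construction. $\square$

**Remark 1.** The same order of size is attained for the "clover-leaf" problem of Miller, Tucker and Zemlin. There city 1 has in-degree and out-degree $t$, and each of the $t$ routes may contain at most $p$ other cities. Use two inputs for each $i\ge2$, with loads $u_i$ and $0$ and with the respective keys

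$$\sum_{j\ne1,i}jx_{ij}+x_{i1}\Big(n+\sum_{h=2}^ix_{h1}\Big),\qquad ix_{1i}+(1-x_{1i})\Big(n+t+\sum_{h=2}^i(1-x_{1h})\Big).$$

Each product of a zero-one quantity with a bounded linear form is expressed by the usual four inequalities. The keys are a permutation of $2,\dots,2n-1$. Let $w_j$ be the load of the output with key $j$. Then (8) excludes cycles avoiding city 1 and makes $u_j$ the position of $j$ on its route. It remains to require $u_j\le p$.

### 3.3. The lower bound

The bound remains valid if some of the additional variables are required to be zero-one, provided that they are counted.

**Theorem 3.** *Let (1) have $m$ inequalities, and let $\beta\ge0$ of the variables $u$ be restricted to $\{0,1\}$, the others being real. If an integer point of $AP^n$ extends to a solution exactly when it is a tour, then*

$$3m+\beta\ge\left(\tfrac1{30}-o(1)\right)n\log n.$$

*The same holds for $DP^n$. In particular, $s(n)$ and $s_{\rm sym}(n)$ are at least $(\frac1{90}-o(1))\,n\log n$, and $s(n)=\Theta(n\log n)$.*

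**Proof.** Apply Lemma 2 for each of the $2^\beta$ values of the zero-one variables. The resulting polyhedra satisfy the hypothesis of Proposition 1 with $K\le2^{m+\beta}$. The last assertion follows with Theorem 2. $\square$

### 3.4. The Fox–Gavish–Graves formulation

In the form used by Padberg and Sung (1991), the FGG-formulation has a variable $z_{ijt}\ge0$ for each position $t$ that the arc $(i,j)$ can occupy in a tour starting at city 1. Its equations are

$$\sum_{i,j,t}z_{ijt}=n,\qquad\sum_{j,t}t\,z_{ijt}-\sum_{j,t}t\,z_{jit}=1\quad\text{for }i=2,\dots,n.$$

With $x_{ij}=\sum_tz_{ijt}$, this is a split system with $r=n$ and $N\le n^3$. Its image contains every tour. It contains no other integer point of $AP^n$, as one sees by summing the equations over a cycle that avoids city 1.

**Theorem 4.** *Let (4) be a split system such that an integer point of $AP^n$ lies in $L(Z)$ if and only if it is a tour. Then*

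$$r\log N\ge\left(\tfrac1{60}-o(1)\right)n\log n.$$

*In particular, $r=\Omega(n)$ if $N$ is bounded by a polynomial in $n$.*

**Proof.** Lemma 3 and Proposition 1 give

$$r\log(3N^2)+4r\ge\left(\tfrac1{30}-o(1)\right)n\log n.$$

Since $N\ge n(n-1)$, the left-hand side is $(2+o(1))\,r\log N$. $\square$

Suppose now that the FGG-equations are replaced by $o(n)$ equations in the same variables, valid for all tours and with coefficients of any magnitude. The single knapsack equation of Padberg and Sung is an example. By Theorem 4, for large $n$ the image of the linear relaxation contains an integer point of $AP^n$ with subtours.

## 4. Symmetrization

Two obstacles arise in the symmetric problem. The first is the one that defeats the symmetrized MTZ-formulation: the position of a city depends on the direction of travel. We avoid it by giving the city in position $t$ the potential $t(n-t)$, which is unchanged when the tour is reversed.

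The second obstacle concerns the keys. If city $i$ has the neighbours $a$ and $b$, then $\sum_jj\,y_{ij}$ equals $a+b$, whereas the network needs $a$ and $b$ separately. We must separate them with continuous variables and only $O(\log n)$ constraints per city. To this end we label the cities with the words of a parity-check code.

### 4.1. A family of parity checks

Consider an indexed family of subsets of $\{1,\dots,\ell\}$, called *checks*. A *stopping set* is a nonempty subset of $\{1,\dots,\ell\}$ that meets no check in exactly one element; see Di et al. (2002). The next lemma is a variant of the standard random construction of low-density parity-check codes; see Gallager (1962) and Sipser and Spielman (1996).

**Lemma 4.** *There is a constant integer $d$ with the following property. For every positive multiple $B$ of 3 and $\ell=2dB$, there is a family of $\ell/2$ checks such that*

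(i) *every element lies in exactly $d$ checks;*

(ii) *$\sum_C|C|^2\le2d(2d+1)\ell$, the sum being over all checks;*

(iii) *for any two stopping sets there is a check that meets both.*

**Proof.** Choose $d$ maps from $\{1,\dots,\ell\}$ to $\{1,\dots,B\}$ independently and uniformly at random. Take their $dB$ fibres, some of which may be empty, as the checks. Then (i) holds. The expectation of the sum in (ii) is $d(\ell+\ell(\ell-1)/B)\le d(2d+1)\ell$, so (ii) fails with probability at most $\frac12$.

Let $k_0=2B/3$, and let $\mathrm e$ denote Euler's number. No singleton is a stopping set. A set $U$ of size $k$, where $2\le k\le k_0$, can be a stopping set only if each map takes at most $p=\lfloor k/2\rfloor$ values on it. For one map this has probability at most

$$\binom Bp\Big(\frac pB\Big)^k\le\mathrm e^p\Big(\frac pB\Big)^{k-p}\le\psi^{k/2},\qquad\text{where }\psi=\frac{\mathrm ek}{2B}\le\frac{\mathrm e}3.$$

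There are at most $(\mathrm e\ell/k)^k=(\mathrm e^2d/\psi)^k$ such sets $U$. Hence a stopping set of size at most $k_0$ exists with probability at most

$$\sum_{k\ge2}\Big(\mathrm e^2d\,(\mathrm e/3)^{d/2-1}\Big)^k,$$

which is less than $\frac1{10}$ for sufficiently large $d$.

Next let $U$ and $W$ be disjoint sets of size $k_0$. If one map gives them disjoint images, then it sends $U$ into some $T\subseteq\{1,\dots,B\}$ and $W$ into the complement of $T$. For a fixed $T$ this has probability at most $4^{-k_0}$, so altogether it has probability at most $2^B4^{-k_0}=2^{-B/3}$. The number of pairs $U,W$ is at most $(\mathrm e\ell/k_0)^{2k_0}=(3\mathrm ed)^{4B/3}$. Thus the probability that some pair meets no common check is at most

$$\big((3\mathrm ed)^4\,2^{-d}\big)^{B/3},$$

which is also less than $\frac1{10}$ for sufficiently large $d$, independently of $B$.

With positive probability none of the three failures occurs. In that case all stopping sets have more than $k_0$ elements, so any two disjoint ones meet a common check. Two stopping sets that intersect do so by (i). $\square$

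### 4.2. Separating the two neighbours of a city

Let $B$ be the least positive multiple of 3 with $dB\ge\log n$, and take the checks of Lemma 4. Then $\ell=O(\log n)$. The zero-one vectors of length $\ell$ that have an even number of ones in every check form a binary vector space of dimension at least $\ell/2\ge\log n$. Assign distinct vectors $\gamma(1),\dots,\gamma(n)$ of this space to the cities, in increasing lexicographic order. Put

$$V_s^\varepsilon=\{j\in V\mid\gamma_s(j)=\varepsilon\}\qquad\text{for }1\le s\le\ell,\ \varepsilon\in\{0,1\},$$

and write $s\sim t$ if $s\ne t$ and some check contains both $s$ and $t$.

For $\eta\in\mathbb R^V$ consider the following system in the real variables $\mu,\nu,g,\xi$ and $k$. The index $s$ ranges over $1,\dots,\ell$, and $C$ ranges over the checks containing $s$.

$$\mu^\varepsilon_{st}\le\eta(V_s^\varepsilon\cap V_t^0),\qquad\mu^\varepsilon_{st}\le\eta(V_s^\varepsilon\cap V_t^1)\qquad\forall\,t\sim s,\ \varepsilon\in\{0,1\}, \tag{9}$$

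$$\nu_{sC}\le g_t\qquad\forall\,t\in C-\{s\}, \tag{10}$$

$$g_s\le\sum_{t\sim s}(\mu^0_{st}+\mu^1_{st})+\frac1{2d}\sum_{C\ni s}\nu_{sC}, \tag{11}$$

$$0\le\xi_s\le\eta(V_s^0),\qquad\xi_s\le\eta(V_s^1),\qquad\xi_s\ge1-(2d)^\ell g_s, \tag{12}$$

$$\sum_{t=1}^\ell\xi_t\ge1, \tag{13}$$

$$\Big|k-\sum_{j\in V_s^0}j\,\eta_j\Big|\le2n\Big(1-\xi_s+\sum_{t<s}\xi_t\Big). \tag{14}$$

By Lemma 4(ii), there are $O(\log n)$ constraints and $O(\log n)$ variables other than $\eta$. After (11) is multiplied by $2d$, all coefficients are integers bounded by a polynomial in $n$.

The vector $\eta$ will be the incidence vector of the two neighbours of a city. A positive value of $g_s$ is to certify that their codewords agree in position $s$. By (11), such a certificate comes either from a position $t\sim s$ in which they differ, or from certificates for all other positions of a check. The factor $1/(2d)$ prevents false certificates from supporting one another. The second rule is that of iterative erasure decoding, whose relation to linear programming is studied by Feldman, Wainwright and Karger (2005).

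**Proposition 3.** *Let $\eta$ be the sum of the unit vectors of the cities $a$ and $b$, where $a\le b$. Then (9)–(14) is solvable if and only if $a<b$, and every solution has $k=a$.*

**Proof.** Let $W=\{s\mid\gamma_s(a)\ne\gamma_s(b)\}$. Every check meets $W$ in an even number of elements.

Consider a solution. If $s\notin W$, then $\eta(V_s^0)=0$ or $\eta(V_s^1)=0$, so $\xi_s=0$ by (12). Hence (13) implies $W\ne\emptyset$, that is, $a<b$.

Choose $s\in W$ with $g_s$ maximal. Each set $V_s^\varepsilon$ contains just one of $a$ and $b$, so (9) gives $\mu^\varepsilon_{st}\le0$ for all $t\sim s$. Each of the $d$ checks containing $s$ contains another element of $W$, so (10) gives $\nu_{sC}\le g_s$. Now (11) yields $g_s\le g_s/2$. Thus $g\le0$ on all of $W$, and (12) gives $\xi=1$ on $W$. So $\xi$ is the characteristic vector of $W$.

For $s=\min W$ the right-hand side of (14) is therefore zero. Because of the lexicographic order we have $a\in V_s^0$ and $b\in V_s^1$. It follows that $k=a$.

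Conversely, let $a<b$, so that $W$ is a stopping set. We claim that the positions outside $W$ can be ordered as $s_1,s_2,\dots$ in such a way that each $s_h$ lies in a check $C_h$ with

$$C_h\cap W\ne\emptyset\qquad\text{or}\qquad C_h-\{s_h\}\subseteq\{s_1,\dots,s_{h-1}\}. \tag{15}$$

Let $U\ne\emptyset$ be the set of positions outside $W$ that have not yet been listed. If $U$ is a stopping set, Lemma 4(iii) gives a check that meets both $U$ and $W$. If it is not, some check meets $U$ in exactly one element. In either case this check and one of its elements in $U$ satisfy (15). The claim follows.

Put $g=0$ on $W$ and $g_{s_h}=(2d)^{-h}$. Let $\mu^\varepsilon_{st}$ be the smaller of its two bounds in (9), and let

$$\nu_{sC}=\min\big(\{1\}\cup\{g_t\mid t\in C-\{s\}\}\big).$$

These numbers are nonnegative and satisfy (9) and (10), and (11) holds for $s\in W$. In the first case of (15) we have $\mu^\varepsilon_{s_ht}=1$ for $t\in C_h\cap W$ and $\varepsilon=\gamma_{s_h}(a)$. In the second case $\nu_{s_hC_h}\ge(2d)^{-(h-1)}$. So (11) holds for $s_h$ as well.

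Finally, let $\xi$ be the characteristic vector of $W$ and let $k=a$. Then (12) and (13) hold, since $g_s\ge(2d)^{-\ell}$ outside $W$. For $s=\min W$ both sides of (14) vanish. For every other $s$ the right-hand side is at least $2n$, and the left-hand side is at most $2n$. $\square$

### 4.3. The symmetric formulation

For each city $i$ take a copy of (9)–(14) with $\eta_j=y_{ij}$ for $j\ne i$ and $\eta_i=0$. Denote its variable $k$ by $k_i^1$, and put

$$k_i^2=\sum_{j\ne i}j\,y_{ij}-k_i^1.$$

Take the network system with $M=n^2$ on $2n$ wires, indexed by the pairs $(i,h)\in V\times\{1,2\}$ in lexicographic order, with the following terminal values:

- input $(i,h)$ has key $nk_i^h+i$ and load $u_i$;
- output $(j,h)$ has key $nj+k_j^h$ and load $w_j^h$.

Add the equations

$$2u_j-w_j^1-w_j^2=2\qquad\text{for }j=2,\dots,n. \tag{16}$$

We call the entire system $\Sigma_n$.

**Theorem 5.** *An integer vector $y\ge0$ with $y(\delta(i))=2$ for all $i\in V$ extends to a solution of $\Sigma_n$ if and only if it is a tour. The system has $O(n\log n)$ inequalities, equations and additional variables, and it can be written with integer coefficients bounded by a polynomial in $n$. Consequently $s_{\rm sym}(n)=\Theta(n\log n)$.*

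**Proof.** If some $y_{ij}$ equals 2, there is no solution by Proposition 3. Otherwise every city $i$ has two distinct neighbours. Its copy of (9)–(14) is then solvable and forces $k_i^1<k_i^2$ to be these neighbours.

The input keys and the output keys are thus the same $2n$ distinct integers, namely the numbers $nj+i$ for the ordered pairs $(i,j)$ with $y_{ij}=1$. The output keys appear in increasing order. By Proposition 2(i), $w_j^1$ and $w_j^2$ are the values of $u$ at the two neighbours of $j$.

If $y$ is not a tour, sum (16) over the node set $S$ of a cycle that avoids city 1. This gives $0=2|S|$, a contradiction.

If $y$ is a tour, traverse it in either direction from city 1, and put $u_i=t(n-t)$ for the city $i$ reached after $t$ steps. The values for $t=0$ and $t=n$ agree, and

$$2t(n-t)-(t-1)(n-t+1)-(t+1)(n-t-1)=2.$$

The loads lie between $0$ and $n^2$. So Proposition 2(ii) gives a solution of the network system, and it satisfies (16).

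The counts follow from Sections 3.1 and 4.2, and the lower bound from Theorem 3. $\square$

**Corollary 1.** *There is an SE-system of size $O(n\log n)$ for the asymmetric problem with the following property. The image of the resulting formulation under the symmetrization $y_{ij}=x_{ij}+x_{ji}$, with the additional variables retained, is a formulation of the symmetric problem. This image is described by the degree equations, $y\ge0$ and $O(n\log n)$ further constraints.*

**Proof.** Substitute $x_{ij}+x_{ji}$ for $y_{ij}$ in $\Sigma_n$. An integer point of $AP^n$ is a tour if and only if its symmetrization is a tour, so Theorem 5 shows that the result is an SE-system. Every $y\ge0$ that satisfies the degree equations is the image of the point of $AP^n$ given by $x_{ij}=x_{ji}=y_{ij}/2$. Hence the image of the formulation is described exactly by the degree equations, $y\ge0$ and $\Sigma_n$. $\square$

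## 5. Conclusions

With continuous additional variables, eliminating subtours takes $\Theta(n\log n)$ inequalities beyond those of the assignment or degree polytope. Zero-one variables do not lower this order if they are counted along with the inequalities. Directed arcs give at most a constant-factor advantage over undirected edges. In particular, the exponential growth that Padberg and Sung observed under symmetrization need not occur even for systems of minimum order. Among split systems with polynomially many variables, the $n$ equations of Fox, Gavish and Graves can be reduced by at most a constant factor.

These results concern size only, and we make no claim about the strength of the linear relaxations. The constants in the sorting networks of Ajtai, Komlós and Szemerédi and in Lemma 4 are large. For the asymmetric problem one can use the network of Batcher (1968) instead, which gives size $O(n\log^2n)$ with a small constant. For $n=1024$ it has 24,063 comparators and yields 96,252 inequalities, compared with the $(n-1)(n-2)=1{,}045{,}506$ inequalities of Miller, Tucker and Zemlin.

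We have not determined whether size $O(n\log n)$ can be attained with only $O(n)$ additional variables, or how the minimum size for the clover-leaf problem depends on the capacity $p$.
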